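\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Shock model copulas with arbitrarily many shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marshall copulas and reflected maxmin copulas describe componentwise maxima driven by one comonotonic, respectively one countermonotonic, pair of shocks. We allow any number of independent pairs of both kinds and prove a L\'evy--Khinchin formula for all limits of the resulting bivariate copulas. We then ask when the maximum of $n$ independent copies of a given copula $C$ has such a model. For strictly positive $C$ and countermonotonic shocks we give a necessary and sufficient condition for this to hold, with some $n$, on a square $[\delta,1]^2$. If the mixed derivative of $\log C$ is negative and of class $C^{1,\gamma}$ on the closed unit square, countermonotonic shocks give an exact model on the whole square for all large $n$. This fails for the class $C^1$. In contrast, even with both kinds of shocks, a Gaussian copula with correlation in $(-1,0)$ has no model for any $n$, and a Clayton copula with negative parameter is a limit of shock model copulas only for the parameters $-1,-1/2,-1/3,\dots$
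\end{abstract}

\maketitle

\section{Introduction}

Shock models explain the dependence between two lifetimes by events that strike both of them. Marshall and Olkin \cite{MaOl} used a common exponential shock, and Marshall \cite{Mars} allowed general distributions. A common shock creates only positive dependence. Genest, Mesfioui and Schulz \cite{GeMeSc} overcame this for Poisson counts by using a pair of shocks that may be comonotonic or countermonotonic; see \cite{BeKtMe} for exponential lifetimes. Ko\v sir, Lazi\'c and Omladi\v c \cite{KLO} recently treated maxima of general shocks in this way. One comonotonic pair gives the Marshall copulas, one countermonotonic pair gives the reflected maxmin (RMM) copulas of \cite{KoOm}, and there are converse statements that recover shocks from a given copula.

A system is rarely exposed to just one source of shocks. Several independent pairs lead to product copulas of the type introduced by Liebscher \cite{Lieb}, and it is natural to ask which dependence structures can be explained in this way. For comonotonic pairs the answer is classical. The limits are the max-infinitely divisible laws of Balkema and Resnick \cite{BaRe}, that is, the laws whose distribution function is totally positive of order two (TP$_2$); see also \cite{MaOl2,Joe}. We know of no counterpart for countermonotonic pairs. The classical argument does not apply to them, because many small countermonotonic shocks produce only independence.

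This paper provides such a counterpart. Our first result is a L\'evy--Khinchin formula: every limit of shock model copulas comes from a Poisson process of common shocks and countably many countermonotonic pairs (Theorem \ref{thm:LK}). For exponential shocks the formula is unique (Proposition \ref{pr:exp}).

Each countermonotonic pair enters this formula with exponent one, so the class is not closed under roots. We therefore ask whether some power $C^n$ of a given copula, the law of the maximum of $n$ independent copies, has a shock model. Up to approximation this is decided by an inequality for the positive part of the mixed derivative of $\log C$, and the negative part is free (Theorem \ref{thm:roots}). Our main result concerns exact models. For a strictly positive copula, Theorem \ref{thm:main} characterizes when some power is generated on $[\delta,1]^2$ by countermonotonic shocks alone. For lifetimes, this means up to a finite time horizon. It follows that the large powers of $C$ have such a model on the whole square if the mixed derivative of $\log C$ is negative and of class $C^{1,\gamma}$ up to the boundary (Corollary \ref{cor:holder}), as it is for Frank copulas with negative dependence. The class $C^1$ is not enough (Theorem \ref{thm:C1}). With both kinds of shocks, continuity and a strict form of the inequality above suffice (Theorem \ref{thm:mixed}). Finally we settle the Gaussian family and the negative Clayton family (Theorems \ref{thm:clayton} and \ref{thm:gauss}).

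We consider only two lifetimes, each a maximum of its shocks. We do not obtain an intrinsic test for an arbitrary copula with $n=1$. Extracting large factors from a limit, as in Section \ref{sec:LK}, is a device that goes back to Khinchin; see \cite{RuSz}. Section \ref{sec:no} uses the counting of sign matrices due to Alon, Frankl and R\"odl \cite{AlFrRo} and the standard proof of Hilbert's inequality \cite{HaLiPo}.

Section \ref{sec:prel} fixes the notation and Section \ref{sec:LK} describes the limits. Section \ref{sec:roots} treats approximate models and Section \ref{sec:exact} exact ones. Section \ref{sec:no} contains the negative results.

\section{Preliminaries on shock model copulas}\label{sec:prel}

We write $\II=[0,1]$, $t^\pm=\max\{\pm t,0\}$, $M(u,v)=\min\{u,v\}$ and $W(u,v)=(u+v-1)^+$. The function $(u,v)\mapsto\phi(u)\psi(v)$ is denoted by $\phi\otimes\psi$.

A \emph{shock model} consists of finitely many independent pairs $(Z_j,Z_j')$, each comonotonic or countermonotonic, together with
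\[
 U=\max_j Z_j,\qquad V=\max_j Z_j'.
\]
If $Z_j$ and $Z'_j$ have distribution functions $F_j$ and $G_j$, then $(U,V)$ has the distribution function $\prod_jK_j(F_j,G_j)$, where $K_j\in\{M,W\}$. An idiosyncratic shock is a pair with one constant coordinate, and it belongs to both kinds. If $U$ and $V$ have continuous distributions, we call their copula an \emph{SM copula}. Let $\cS$ be the uniform closure of the set of SM copulas. Let $\cS^-$ be the closure of those that use only countermonotonic pairs. Replacing one or both maxima by minima, as in \cite{OmRu,KLO}, only reflects the copula.

After applying the distribution functions of $U$ and $V$ to the shocks, we may assume that $\prod_jF_j(u)=u$ and $\prod_jG_j(v)=v$. The \emph{hazards} $A_j=-\log F_j$ and $B_j=-\log G_j$ are nonincreasing and vanish at $1$. With $a=e^A-1$ and $b=e^B-1$ we have
\begin{equation}\label{eq:MW}
\begin{split}
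 M(e^{-A},e^{-B})&=e^{-A-B}e^{\min\{A,B\}},\\
 W(e^{-A},e^{-B})&=e^{-A-B}(1-ab)^+.
\end{split}
\end{equation}

An \emph{admissible system of order $n$} consists of a Borel measure $\Lambda$ on $(0,1]^2$ and at most countably many pairs of nonincreasing functions $a_j,b_j:(0,1]\to[0,\infty)$, vanishing at $1$, such that
\begin{enumerate}[({A}1)]
\item $\displaystyle \Lambda([u,u']\times(0,1])+\sum_j\log\frac{1+a_j(u)}{1+a_j(u')}\le n\log\frac{u'}u$ for $0<u<u'\le1$;
\item the same holds for the second coordinate and the functions $b_j$.
\end{enumerate}
The $a_j$ are then locally Lipschitz, and
\begin{equation}\label{eq:sums}
 1+\sum_ja_j(u)\le u^{-n},\qquad \sum_j|a_j'(u)|\le nu^{-n-1}\quad\text{a.e.}
\end{equation}
The same is true of the $b_j$. We abbreviate $\Lambda(u,v)=\Lambda([u,1]\times[v,1])$ and associate with the system the function
\begin{equation}\label{eq:H}
 H(u,v)=(uv)^n\,e^{\Lambda(u,v)}\prod_j\bigl(1-a_j(u)b_j(v)\bigr)^+ .
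\end{equation}
By \eqref{eq:sums}, the product vanishes only where one of its factors does. Wherever $ab<1$,
\begin{equation}\label{eq:L}
 -\log\bigl(1-a(u)b(v)\bigr)=\int_u^1\!\!\int_v^1L_{a,b},\qquad L_{a,b}=\frac{a'(u)b'(v)}{(1-a(u)b(v))^2}\ge0 .
\end{equation}
Hence, if $H$ is positive on $(0,1]^2$, then as measures
\begin{equation}\label{eq:dens}
 \partial_u\partial_v\log H=\Lambda-\sum_jL_{a_j,b_j}\,du\,dv .
\end{equation}

The maximum of $n$ independent vectors with distribution function $C$ has the distribution function $C^n$ and the copula
\[
 C^{[n]}(u,v)=C(u^{1/n},v^{1/n})^n .
\]

\section{Stochastic model for limits of SM copulas}\label{sec:LK}

Function \eqref{eq:H} is always a distribution function with margins $u^n$ and $v^n$. To see this, take the following independent shocks:
\begin{itemize}
\item the points of a Poisson process with intensity $\Lambda$;
\item for each $j$, a countermonotonic pair with marginal distribution functions $1/(1+a_j)$ and $1/(1+b_j)$;
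\item two idiosyncratic shocks whose hazards make up the differences in (A1) and (A2).
\end{itemize}
By \eqref{eq:MW}, their componentwise supremum has the distribution function $H$.

\begin{lemma}\label{le:compact}
Every sequence of admissible systems of order $1$ has a subsequence with the following property. After the pairs are reordered and padded with zeros, the functions $\Lambda(u,v)$, $a_j$ and $b_j$ converge pointwise to those of an admissible system of order $1$, and the functions \eqref{eq:H} converge to the function of that system.
\end{lemma}

\begin{proof}
In each system put $A_j=\log(1+a_j)$, $B_j=\log(1+b_j)$ and $\sigma_j=\int_0^1(A_j+B_j)$. Then $\sum_j\sigma_j\le2$, so we can order the pairs to have $\sigma_j\le2/j$. Monotonicity gives $A_j(u)\le\sigma_j/u$. Hence $a_j\le A_je^{A_j}\le\sigma_j/u^2$, and
\begin{equation}\label{eq:tail}
 a_j(u)b_j(v)\le\frac{4}{j^2u^2v^2}.
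\end{equation}
The functions $A_j$, $B_j$ and $\Lambda(u,v)$ are $1$-Lipschitz in $\log u$ and in $\log v$. A diagonal subsequence therefore converges. The limit of $\Lambda(u,v)$ is continuous and has nonnegative rectangle increments, so it comes from a measure. Inequality (A1) passes to the limit when it is restricted to $[u,u']\times[v,1]$ and to finitely many $j$, and thus holds in full. The same goes for (A2). Finally, \eqref{eq:tail} allows us to pass to the limit in the product.
\end{proof}

\begin{theorem}\label{thm:LK}
Let $C$ be a copula and $n\ge1$ an integer. Then $C^{[n]}\in\cS$ if and only if $C^n$ has the form \eqref{eq:H} for an admissible system of order $n$. Moreover, $C^{[n]}\in\cS^-$ if and only if the system can be chosen with $\Lambda=0$.
\end{theorem}

\begin{proof}
The substitution $(u,v)\mapsto(u^n,v^n)$ reduces the claim to $n=1$. For a comonotonic pair, $\min\{A(u),B(v)\}$ is the mass of $[u,1]\times[v,1]$ under a measure whose margins are at most $|A'|\,du$ and $|B'|\,dv$. By \eqref{eq:MW}, every SM copula has the form \eqref{eq:H}, with $\Lambda=0$ if all pairs are countermonotonic. Lemma \ref{le:compact} extends this to the limits.

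Conversely, let $C$ be given by \eqref{eq:H}. Keep the first $r$ countermonotonic pairs. Divide $[1/r,1]^2$ into squares $Q$ of side $1/r$, and for each $Q$ take a comonotonic pair with hazards
\[
 A_Q(u)=\Lambda\bigl(Q\cap([u,1]\times\II)\bigr),\qquad B_Q(v)=\Lambda\bigl(Q\cap(\II\times[v,1])\bigr).
\]
By (A1) and (A2), two idiosyncratic shocks make the margins uniform. The number $\min\{A_Q(u),B_Q(v)\}$ equals $\Lambda(Q\cap([u,1]\times[v,1]))$ unless $(u,v)$ is interior to $Q$. In that case the two differ by at most $\Lambda(Q)$, which tends to $0$ as $r\to\infty$. So these SM copulas converge to $C$ pointwise, and hence uniformly.
\end{proof}

\begin{remark}\label{rem:TP2}
A strictly positive TP$_2$ copula has the form \eqref{eq:H} with $\Lambda=\partial_u\partial_v\log C$ and no pairs. Indeed,
\[
 \Lambda([u,u']\times[v,1])=\log\frac{u'}{u}-\log\frac{C(u',v)}{C(u,v)}\le\log\frac{u'}u .
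\]
This is the case treated in \cite{BaRe,MaOl2}.
\end{remark}

The representation is not unique in general, since the two terms in \eqref{eq:dens} can cancel. It is unique for \emph{exponential} models, those whose hazards are multiples of $-\log u$ and $-\log v$. After the passage from maxima to minima these are the models with exponentially distributed shocks.

\begin{proposition}\label{pr:exp}
The limits of copulas of exponential models are exactly the copulas \eqref{eq:H} of order $1$ in which $a_j(u)=u^{-\lambda_j}-1$ and $b_j(v)=v^{-\mu_j}-1$ with $\lambda_j,\mu_j>0$, and $\ell(x,y)=\Lambda(e^{-x},e^{-y})$ is homogeneous of degree one. The copula determines $\Lambda$ and, up to their order, the pairs $(\lambda_j,\mu_j)$.
\end{proposition}

\begin{proof}
Exponential models have this form once the pairs with $\lambda_j\mu_j=0$ are dropped, and the form survives the limit in Lemma \ref{le:compact}. Conversely, if $\ell$ is homogeneous, then $uve^{\Lambda(u,v)}$ is an extreme value copula. Its Pickands representation (see \cite{Joe}) gives $\ell(x,y)=\int\min\{wx,(1-w)y\}\,\sigma(dw)$ for a finite measure $\sigma$ on $(0,1)$. Moving the mass of $\sigma$ on short intervals to their barycentres preserves (A1) and (A2) and gives finitely many exponential comonotonic pairs.

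For $0\le x,y<\log2$ we can write
\[
 -\log\bigl(1-(e^x-1)(e^y-1)\bigr)=\sum_{p,q\ge1}c_{pq}x^py^q,\qquad c_{pq}>0,
\]
and therefore
\[
 \log C(e^{-x},e^{-y})+x+y=\ell(x,y)-\sum_{p,q\ge1}c_{pq}x^py^q\sum_j\lambda_j^p\mu_j^q .
\]
The part of degree one gives $\ell$. The remaining terms give all moments of the finite measure $\sum_j\lambda_j\mu_j\delta_{(\lambda_j,\mu_j)}$ on $\II^2$, and these determine it.
\end{proof}

\section{Roots of shock models}\label{sec:roots}

Call a distribution function $H$ on $\II^2$ an \emph{SM root} if $H^n$ is the distribution function of a shock model for some $n$. Its margins need not be continuous. Consider the following conditions.
\begin{enumerate}[(V1)]
\item Whenever $u<u'$, $v_1<v_1'\le v_2<v_2'\le\dots\le v_m<v_m'$ and $H(u,v_1)>0$,
\[
 \prod_{i=1}^m\frac{H(u,v_i)H(u',v_i')}{H(u,v_i')H(u',v_i)}\le\frac{H(u',1)}{H(u,1)} .
\]
\item The same holds with the coordinates exchanged.
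\end{enumerate}
We say that $H$ is RR$_2$ if $H(u,v)H(u',v')\le H(u,v')H(u',v)$ for all $u<u'$ and $v<v'$.

\begin{theorem}\label{thm:roots}
A copula is a weak limit of SM roots if and only if it satisfies \emph{(V1)} and \emph{(V2)}. It is a weak limit of roots of countermonotonic shock models if and only if it is RR$_2$.
\end{theorem}

\begin{proof}
A function $W(F,G)$ is RR$_2$, so every factor in (V1) is at most $1$. A function $M(F,G)$ is TP$_2$. For it, the product in (V1) can only grow when we add the missing intervals up to $1$, and it then telescopes to
\[
 \frac{H(u',1)}{H(u,1)}\cdot\frac{H(u,v_1)}{H(u',v_1)}\le\frac{H(u',1)}{H(u,1)} .
\]
Conditions (V1), (V2) and RR$_2$ are preserved by products, roots and pointwise limits. Weak convergence to a copula is pointwise, so the conditions are necessary.

Now let $C$ satisfy (V1) and (V2). Fix $m$ and $\eps>0$. Take a vector with distribution function $C(u,v)(uv)^\eps$ and round its coordinates up to multiples of $1/m$. Its distribution function $K$ tends weakly to $C$ as $m\to\infty$ and $\eps\to0$. Write $K_{ij}=K(i/m,j/m)$ and $h_i=\log\frac{i+1}i$. For $1\le i,j<m$ put
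\[
 \mu_{ij}=\log\frac{K_{ij}K_{i+1,j+1}}{K_{i+1,j}K_{i,j+1}}
\]
if $K_{ij}>0$, and $\mu_{ij}=-\infty$ otherwise. Then
\[
 K_{pq}=\exp\Bigl(-(1+\eps)\sum_{i\ge p}h_i-(1+\eps)\sum_{j\ge q}h_j+\sum_{i\ge p,\,j\ge q}\mu_{ij}\Bigr).
\]
Our assumptions give $\sum_j\mu_{ij}^+\le h_i$ and $\sum_i\mu_{ij}^+\le h_j$.

For each $(i,j)$ take a pair whose coordinates either equal $1/m$ or take the high values $(i+1)/m$ and $(j+1)/m$. If $\mu_{ij}>0$, let both be high together with probability $1-e^{-n\mu_{ij}}$ and both be low otherwise. If $\mu_{ij}\le0$, let them never be high together, and let each be high with the probability $\pi\le1/2$ given by $(\pi/(1-\pi))^2=1-e^{n\mu_{ij}}$. The first pair is comonotonic and the second is countermonotonic.

In either case, at the grid points with $p\le i$ and $q\le j$ the joint distribution function of the pair is $e^{n\mu_{ij}}$ times the product of its margins. At the other grid points it equals that product. The hazards used by the pairs with first index $i$ add up to at most $nh_i+m\log2$. For large $n$ this is less than $n(1+\eps)h_i$, and the same holds in the second coordinate. Idiosyncratic shocks therefore complete a model for $K^n$. If $C$ is RR$_2$, no $\mu_{ij}$ is positive.
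\end{proof}

\section{Shock model for powers of a copula}\label{sec:exact}

The exponent $n$ in the last proof grows as the grid is refined. To get an exact model we must write a given function as a sum of the nonlinear kernels \eqref{eq:L} without using too much marginal hazard.

We say that a function $k\ge0$ on $\II^2$ \emph{has cost at most $c$} if
\[
 \int_u^1\!\!\int_v^1k=-\sum_j\log\bigl(1-a_j(u)b_j(v)\bigr)
\]
for countably many nonincreasing functions $a_j,b_j$ on $\II$ such that $a_j(1)=b_j(1)=0$, $a_j(0)b_j(0)<1$, and the sums $\sum_ja_j$ and $\sum_jb_j$ are $c$-Lipschitz. Costs add under countable sums. Such pairs contribute at most $c(u'-u)\le c\log(u'/u)$ to the left side of (A1), and likewise for (A2).

We call $k$ \emph{separable} if $k=\sum_i\phi_i\otimes\psi_i$ almost everywhere, with measurable $\phi_i,\psi_i\ge0$ for which $\sum_i\phi_i$ and $\sum_i\psi_i$ are bounded.

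We also need a measure of size for signed functions $R$ on $\II^2$. Let $[R]$ be the infimum of those $\eps$ for which $R=\sum_i\phi_i\otimes\psi_i$ with continuous $\phi_i,\psi_i$ satisfying
\[
 \phi_i\ge0,\qquad \sum_i\phi_i\le\eps,\qquad \sum_i\|\psi_i\|_\infty\le\eps .
\]
This quantity is countably subadditive, and $|R|\le[R]^2$. If the two sums are bounded by different numbers $s$ and $t$, rescaling gives $[R]\le\sqrt{st}$.

Let $P_JR$ be the piecewise linear interpolation of $R$ in the variable $u$ at the points $i2^{-J}$. Suppose that $R\in C^{1,\gamma}(\II^2)$ with $0<\gamma\le1$. Then $P_{l+1}R-P_lR$ is a sum of $2^l$ products. Their first factors are hat functions of height $1$ with nonoverlapping supports. Their second factors are halves of second differences of $R$, and are at most $K2^{-l(1+\gamma)}$, where $K$ is the H\"older constant of $\partial_uR$. Hence
\begin{equation}\label{eq:FS}
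 [R-P_JR]\le\sqrt K\sum_{l\ge J}2^{-l\gamma/2}.
\end{equation}
Since $[P_0R]\le\sqrt{2\|R\|_\infty}$, we also see that $[R]\to0$ as $R\to0$ in $C^2(\II^2)$.

\begin{lemma}\label{le:small}
Let $[R]<\eps\le1/50$. Then $R+\eps^2$ is separable, and $R+\frac43\eps^2$ has cost at most $6\eps$.
\end{lemma}

\begin{proof}
Take a representation $R=\sum_{i\ge1}\phi_i\otimes\psi_i$ as in the definition, and put
\[
 \chi_i=\psi_i+\|\psi_i\|_\infty,\qquad \phi_0=\eps-\frac1\eps\sum_{i\ge1}\|\psi_i\|_\infty\phi_i,\qquad \chi_0=\eps .
\]
All $\phi_i$ and $\chi_i$ are continuous and nonnegative, and
\[
 R+\eps^2=\sum_{i\ge0}\phi_i\otimes\chi_i,\qquad\sum_{i\ge0}\phi_i\le2\eps,\qquad\sum_{i\ge0}\|\chi_i\|_\infty\le3\eps .
\]
This proves the first claim.

Let $a_i(u)=\int_u^1\phi_i$ and $b_i(v)=\int_v^1\chi_i$. These are at most $3\eps$, and $S_0=\sum_iL_{a_i,b_i}$ has cost at most $3\eps$. Expanding $(1-a_ib_i)^{-2}$, we get $R+\eps^2=S_0+R_1$, where
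\[
 R_1=-\sum_{r\ge1}(r+1)\sum_{i\ge0}(\phi_ia_i^r)\otimes(\chi_ib_i^r).
\]
Thus
\[
 [R_1]\le\sum_{r\ge1}\sqrt{r+1}\,(3\eps)^{r+1}\le14\eps^2<\eps/2 .
\]
Repeat the construction with $R_1$ and $\eps/2$, and so on. With $R_0=R$ we obtain $R_l+4^{-l}\eps^2=S_l+R_{l+1}$, where $S_l$ has cost at most $3\cdot2^{-l}\eps$ and $R_l\to0$ uniformly. Summation over $l$ gives the second claim.
\end{proof}

The next lemma is the key step. A countermonotonic pair that comes close to making \eqref{eq:H} vanish carries an arbitrarily large amount of negative interaction at a bounded cost.

\begin{lemma}\label{le:const}
For every $\eps>0$ there are $m_1$ and $K$ such that the constant function $m>0$ has cost at most $\eps m$ if $m\ge m_1$, and at most $K\sqrt m$ if $m\le m_1$.
\end{lemma}

\begin{proof}
Lemma \ref{le:small} with $R=0$ gives the cost $6\sqrt m$ for $m\le1/1875$. Splitting $m$ into a fixed number of equal parts gives the bound $K\sqrt m$ on any bounded interval. It remains to prove the bound $8\eps m$ for large $m$, where we may assume that $\eps\le1/50$.

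Choose $\tau<1$ such that $I=-\log(1-\tau)>2/\eps$, and put $\delta=(1-\tau)^2$. Let $\theta$ be a smooth nonincreasing function, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $p,q\in[-\delta,1]$ let
\[
 f(u)=\tau\,\theta\Bigl(\frac{u-p}\delta\Bigr),\qquad g(v)=\theta\Bigl(\frac{v-q}\delta\Bigr).
\]
These functions need not vanish at $1$. With $f_1=f(1)$ and $g_1=g(1)$, we therefore set
\[
 a=\frac{f-f_1}{1-fg_1},\qquad b=\frac{g-g_1}{1-f_1g}.
\]
Both are nonincreasing and vanish at $1$, and
\[
 1-ab=\frac{(1-fg)(1-f_1g_1)}{(1-fg_1)(1-f_1g)}>0 .
\]
It follows that $L_{a,b}=f'g'/(1-fg)^2$. This is the translate by $(p,q)$ of a fixed function with integral $I$ and support in $[0,\delta]^2$. Consequently
\begin{equation}\label{eq:avg}
 \frac1I\iint_{[-\delta,1]^2}L_{a,b}(u,v)\,dp\,dq=1\qquad\text{on }\II^2 .
\end{equation}
If $q\le1-\delta$, then $g_1=0$ and $|a'|=|f'|$. For the remaining $q$ we have $|a'|\le(1-\tau)^{-2}|f'|$. Since $\int|f'(u)|\,dp\le1$,
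\begin{equation}\label{eq:avg2}
 \frac1I\iint_{[-\delta,1]^2}|a'(u)|\,dp\,dq\le\frac{1+\delta(1-\tau)^{-2}}I=\frac2I<\eps .
\end{equation}
The same estimate holds for $b'$.

All integrands are smooth in $(p,q,u,v)$. Riemann sums in \eqref{eq:avg} and \eqref{eq:avg2} thus give finitely many pairs $(a_i,b_i)$, with kernels $L_i$, and weights $w_i>0$ such that $\sum w_i|a_i'|\le\eps$, $\sum w_i|b_i'|\le\eps$, and $\sum w_iL_i$ is as close to $1$ in $C^2(\II^2)$ as we wish.

Put $c=\frac43\eps^2$, $N=\lceil m\rceil$ and $n_i=\lfloor(1-c)mw_i\rfloor$, and define $R_m$ by
\[
 m=\sum_in_iL_i+N(R_m+c).
\]
As $m\to\infty$, the function $R_m$ tends in $C^2$ to $(1-c)(1-\sum w_iL_i)$. If the Riemann sum was fine enough, then $[R_m]<\eps$ for all large $m$. By Lemma \ref{le:small}, the constant $m$ has cost at most $\eps m+6\eps N\le8\eps m$.
\end{proof}

\begin{proposition}\label{pr:sep}
If $k$ is separable, then $nk$ has cost $o(n)$ as $n\to\infty$.
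\end{proposition}

\begin{proof}
Let $k=\sum_i\phi_i\otimes\psi_i$, with $\sum\phi_i\le T$ and $\sum\psi_i\le T$. We may assume that $p_i=\int_0^1\phi_i$ and $q_i=\int_0^1\psi_i$ are positive. Fix $\eps$, and take $m_1$ and $K$ from Lemma \ref{le:const}.

Take the pairs that represent the constant $np_iq_i$, with the cost $c_i$ given by that lemma. Compose them with the maps $u\mapsto p_i^{-1}\int_0^u\phi_i$ and $v\mapsto q_i^{-1}\int_0^v\psi_i$. The new pairs represent $n\phi_i\otimes\psi_i$. The derivatives of their two sums are at most $c_i\phi_i/p_i$ and $c_i\psi_i/q_i$ in absolute value.

If $np_iq_i\ge m_1$, these bounds are at most $\eps nT\phi_i$ and $\eps nT\psi_i$. Otherwise, replace each pair $(a,b)$ by $(\lambda a,b/\lambda)$ with $\lambda=\sqrt{p_i/q_i}$. This leaves $ab$ unchanged and turns the bounds into $K\sqrt n\,\phi_i$ and $K\sqrt n\,\psi_i$. In total, $nk$ has cost at most $\eps nT^2+K\sqrt n\,T$.
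\end{proof}

\begin{theorem}\label{thm:main}
Let $C$ be a copula that is positive on $(0,1]^2$, and let $0<\delta<1$. The following statements are equivalent.
\begin{enumerate}[(a)]
\item For some $n$, the function $C^n$ coincides on $[\delta,1]^2$ with the function \eqref{eq:H} of an admissible system of order $n$ with $\Lambda=0$.
\item The same holds for all sufficiently large $n$.
\item There is a separable $k$ such that, on $[\delta,1]^2$,
\begin{equation}\label{eq:k}
 C(u,v)=uv\exp\Bigl(-\int_u^1\!\!\int_v^1k\Bigr).
\end{equation}
\end{enumerate}
If \eqref{eq:k} holds on all of $(0,1]^2$ with a separable $k$, then $C^{[n]}\in\cS^-$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Assume \emph{(c)}. By Proposition \ref{pr:sep}, $nk$ has cost at most $n$ for large $n$. The corresponding pairs form an admissible system of order $n$ with $\Lambda=0$. Its function equals $C^n$ wherever \eqref{eq:k} holds. This gives \emph{(b)} and, by Theorem \ref{thm:LK}, the last assertion. Clearly \emph{(b)} implies \emph{(a)}.

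Assume \emph{(a)}. Discard the pairs for which $\theta_j=a_j(\delta)b_j(\delta)$ is zero. Each $\theta_j$ is less than $1$ because $C(\delta,\delta)>0$. The sum $\sum\theta_j$ is finite, so $\sup_j\theta_j<1$. By \eqref{eq:L}, formula \eqref{eq:k} holds on $[\delta,1]^2$ with
\[
 nk=\sum_j\sum_{r\ge0}(r+1)\theta_j^r\;
 \Bigl(|a_j'|\frac{a_j^r}{a_j(\delta)^r}\Bigr)\otimes\Bigl(|b_j'|\frac{b_j^r}{b_j(\delta)^r}\Bigr).
\]
Attach $\sqrt{(r+1)\theta_j^r}$ to each of the two factors, and extend the factors by zero to $[0,\delta)$. By \eqref{eq:sums}, $k$ is separable.
\end{proof}

From here to the end of the section we consider copulas of the form
\begin{equation}\label{eq:kappa}
 C(u,v)=uv\exp\Bigl(\int_u^1\!\!\int_v^1\kappa\Bigr),\qquad\kappa\text{ continuous on }\II^2 ,
\end{equation}
so that $\kappa=\partial_u\partial_v\log C$. Every copula with a positive density $c\in C^2(\II^2)$ has this form, because $C(u,v)/(uv)=\iint_{\II^2}c(us,vt)\,ds\,dt$.

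\begin{corollary}\label{cor:holder}
If $\kappa<0$ on $\II^2$ and $\kappa\in C^{1,\gamma}(\II^2)$ for some $\gamma>0$, then $C^{[n]}\in\cS^-$ for all sufficiently large $n$.
\end{corollary}

\begin{proof}
Put $k=-\kappa$ and choose $\eps\le1/50$ with $\eps^2<\min k$. By \eqref{eq:FS}, $[k-P_Jk]<\eps$ for some $J$. In
\[
 k=(P_Jk-\eps^2)+(k-P_Jk+\eps^2)
\]
the first term is a finite sum of products of hat functions with the positive functions $k(i2^{-J},\cdot)-\eps^2$. The second term is separable by Lemma \ref{le:small}. Now apply Theorem \ref{thm:main}.
\end{proof}

With both kinds of shocks, no smoothness is needed.

\begin{theorem}\label{thm:mixed}
Let $C$ be given by \eqref{eq:kappa}, and put
\[
 \beta=\max\Bigl\{\max_u\,u\int_0^1\kappa^+(u,v)\,dv,\ \max_v\,v\int_0^1\kappa^+(u,v)\,du\Bigr\}.
\]
If $\beta<1$, then $C^{[n]}\in\cS$ for all sufficiently large $n$. If $\beta>1$, then $C^{[n]}\notin\cS$ for every $n$.
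\end{theorem}

\begin{proof}
If $C^{[n]}\in\cS$, then \eqref{eq:dens} and $\Lambda\ge0$ give $\Lambda\ge n\kappa^+du\,dv$. Conditions (A1) and (A2) then imply $\beta\le1$.

Let $\beta<1$ and $\eta=(1-\beta)/2$. For large $J$, the separable function $h=P_J\kappa^-+\eta/2$ satisfies $\kappa^-\le h\le\kappa^-+\eta$. For large $n$, the function $nh$ has cost at most $\eta n$. Take its pairs together with $\Lambda=n(\kappa+h)\,du\,dv$. The density of $\Lambda$ lies between $0$ and $n(\kappa^++\eta)$. The left side of (A1) therefore has density at most $n(\beta/u+2\eta)\le n/u$, and similarly for (A2). The function of this system is $C^n$.
\end{proof}

The case $\beta>1$ does occur. For the density $1+\frac12\cos(2\pi u)\cos(2\pi Nv)$ we have $\partial_u\log C(1,v)=1+\sin(2\pi Nv)/(4\pi Nv)$, and the positive variation of this function tends to infinity with $N$.

\begin{example}
For $\theta>0$ let
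\[
 C_\theta=\frac1\theta\log(1+z),\qquad z=\frac{(e^{\theta u}-1)(e^{\theta v}-1)}{e^\theta-1},
\]
be the Frank copula with negative dependence. For each $\theta$ we have $C_\theta^{[n]}\in\cS^-$ for all large $n$. On the other hand, $C_\theta\notin\cS$ for all large $\theta$. So powers cannot be avoided in the results above.
\end{example}

\begin{proof}
The function $C_\theta/(uv)$ is analytic and positive on $\II^2$. Since $z_uz_v=zz_{uv}$,
\[
 \kappa=z_{uv}\,\frac{\log(1+z)-z}{(1+z)^2\log^2(1+z)},
\]
where the quotient equals $-1/2$ at $z=0$. Thus $\kappa<0$ on $\II^2$ and Corollary \ref{cor:holder} applies.

As $\theta\to\infty$, the copulas $C_\theta$ tend to $W$. Suppose that a sequence of them with $\theta\to\infty$ lies in $\cS$. They are strictly positive, so Lemma \ref{le:compact} gives a representation of $W$ in which $a_j(u)b_j(v)\le1$ everywhere. Suppose that the same factor vanishes at $(u,1-u)$ and at $(u',1-u')$, where $0<u<u'<1$. The inequality $a_j(u)b_j(1-u')\le1$ forces $b_j(1-u')=b_j(1-u)$. The factor then also vanishes at $(u',1-u)$, where $W>0$. So each factor vanishes at no more than one point of the open antidiagonal. But $W$ vanishes at uncountably many such points, a contradiction.
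\end{proof}

\section{Copulas with no shock model}\label{sec:no}

We first show that the smoothness assumption in Corollary \ref{cor:holder} is sharp on the H\"older scale. We use Warren's theorem \cite{Warr}: if $m\ge l$, then $m$ real polynomials of degree at most $d$ in $l$ variables attain at most $(4edm/l)^l$ patterns of nonzero signs.

\begin{theorem}\label{thm:C1}
There is a copula of the form \eqref{eq:kappa}, with $\kappa<0$ and $\kappa\in C^1(\II^2)$, such that $C^{[n]}\notin\cS^-$ for every $n$.
\end{theorem}

By Theorem \ref{thm:mixed}, the large powers of this copula do belong to $\cS$. Comonotonic shocks can thus be indispensable even for an RR$_2$ copula.

\begin{proof}
Let $Q=[1/2,1]^2$. For a function $k$ on $Q$, let $e_N$ be its distance in $L^1(Q)$ from the sums of $N$ products of integrable functions. Suppose that $k$ is separable, and let $m_1\ge m_2\ge\cdots$ be the $L^1(Q)$ norms of its terms. Then $\sum\sqrt{m_i}\le\frac12\sum(\int\phi_i+\int\psi_i)<\infty$ and $e_{2^l}\le\sum_{p\ge l}2^pm_{2^p}$. Hence
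\begin{equation}\label{eq:approx}
 \sum_l\sqrt{2^le_{2^l}}\le\sum_p\sum_{l\le p}2^{(l+p)/2}\sqrt{m_{2^p}}\le4\sum_p2^p\sqrt{m_{2^p}}<\infty .
\end{equation}
We construct a $k$ that violates this.

The entries of an $M\times M$ matrix of rank at most $\eps M$ are quadratic polynomials in $2\eps M^2$ variables. Apply Warren's theorem to the entries minus a small positive constant. It shows that at most $(4e/\eps)^{2\eps M^2}$ sets occur as the set of positive entries of such a matrix. Fix a negative power $\eps$ of $2$ for which this number is at most $2^{M^2/10}$. A Hamming ball of radius $M^2/4$ contains at most $2^{0.82M^2}$ sign matrices. So for each large power $M$ of $2$ there is a matrix $\Sigma^M$ with entries $\pm1$ such that every matrix $P$ of rank at most $\eps M$ has $\Sigma^M_{pq}P_{pq}\le0$ in at least $M^2/4$ positions.

Let $\omega$ be smooth and supported in $(0,1)$, with $\int\omega=\int s\,\omega(s)\,ds=0$ and $\int\omega^2=1$. Index the matrices by $M\le p,q<2M$ and write $\omega^M_{pq}(u,v)=\omega(2Mu-p)\,\omega(2Mv-q)$. For powers of two $M_1<M_2<\cdots$ define
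\[
 k_l=\frac1{l^2M_l}\sum_{p,q}\Sigma^{M_l}_{pq}\,\omega^{M_l}_{pq},\qquad
 T_l(h)_{pq}=4M_l^2\iint_Q h\,\omega^{M_l}_{pq}.
\]
Then $\|k_l\|_{C^1}=O(l^{-2})$ and $T_l(k_l)=\Sigma^{M_l}/(l^2M_l)$. The entries of $T_l(h)$ are at most $\|h\|_\infty$, and they are $O(\|h\|_{C^2}M_l^{-2})$ by the two vanishing moments. We can therefore let $M_l$ grow so fast that every entry of $T_l(\sum_{i\ne l}k_i)$ is at most $1/(2l^2M_l)$ in absolute value.

Put $k=\frac12+\alpha\sum_lk_l$, with $\alpha>0$ so small that $0<k<1$. Then $k\in C^1(\II^2)$. The matrix $T_l(k)$ has the signs of $\Sigma^{M_l}$, and its entries have modulus at least $\alpha/(2l^2M_l)$. If $P$ is a sum of $\eps M_l$ products, then $T_l(P)$ has rank at most $\eps M_l$, and so
\[
 \frac{M_l^2}4\cdot\frac\alpha{2l^2M_l}\le\sum_{p,q}|T_l(k-P)_{pq}|\le4M_l^2\|\omega\|_\infty^2\|k-P\|_{L^1(Q)} .
\]
Thus $\sqrt{Ne_N}\ge\mathrm{const}/l$ for $N=\eps M_l$, and \eqref{eq:approx} fails.

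Define $C$ by \eqref{eq:k}. It has uniform margins, and its density is at least $C\cdot(1/(uv)-k)\ge0$, so it is a copula. It violates condition \emph{(c)} of Theorem \ref{thm:main} for $\delta=1/2$. By that theorem and Theorem \ref{thm:LK}, no $C^{[n]}$ belongs to $\cS^-$.
\end{proof}

The last two results allow both kinds of shocks. The first shows that the number of countermonotonic pairs can be read from the order of vanishing of a copula.

\begin{theorem}\label{thm:clayton}
Let $p\ge1$, and let $C(u,v)=W(u^{1/p},v^{1/p})^p$ be the Clayton copula with parameter $-1/p$. Then $C\in\cS$ if and only if $p$ is an integer. Some $C^{[n]}$ belongs to $\cS$ if and only if $p$ is rational.
\end{theorem}

\begin{proof}
For integer $p$, take $p$ identically distributed countermonotonic pairs. The copula $C^{[n]}$ is obtained by replacing $p$ with $np$, so it remains to prove necessity in the first claim.

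Let $C$ have the form \eqref{eq:H}, and use the coordinates $s=u^{1/p}$ and $t=v^{1/p}$. Choose $s_0\in(0,1)$ and $t_0=1-s_0$ such that all $a_j$ are differentiable at $s_0$ and all $b_j$ at $t_0$. By \eqref{eq:sums} there is an $N$ such that $a_jb_j\le1/2$ near $(s_0,t_0)$ for all $j>N$. The sum $\sum_{j>N}\log(1-a_jb_j)$ is Lipschitz there, and so is $\Lambda(u,v)$. Hence
\[
 p\log(s+t-1)-\sum_{j\le N}\log\bigl(1-a_j(s)b_j(t)\bigr)
\]
is Lipschitz on the part of this neighbourhood where $s+t>1$. Differentiating in $s$ at $(s_0,t_0+h)$, we get
\[
 p=\lim_{h\downarrow0}\sum_{j\le N}\frac{h\,|a_j'(s_0)|\,b_j(t_0+h)}{1-a_j(s_0)b_j(t_0+h)} .
\]
The $j$-th term tends to $0$ unless $a_j'(s_0)\ne0$ and $a_j(s_0)b_j(t_0)=1$. Suppose that both conditions hold. Since $C>0$ for $s+t>1$, we have $a_j(s)b_j(1-s)\le1$ for all $s$, with equality at $s_0$. Therefore $a_j'(s_0)b_j(t_0)=a_j(s_0)b_j'(t_0)$, and the term tends to $1$. It follows that $p$ is an integer.
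\end{proof}

The Gaussian copula is smooth and positive inside the square. It fails for a different reason: near the corner $(1,0)$ only a bounded number of pairs can act, and each of them is concentrated near a curve.

\begin{theorem}\label{thm:gauss}
The Gaussian copula $C$ with correlation $\rho$ belongs to $\cS$ if and only if $\rho\ge0$ or $\rho=-1$. If $-1<\rho<0$, then $C^{[n]}\notin\cS$ for every $n$.
\end{theorem}

\begin{proof}
For $\rho=-1$ we have $C=W$. For $\rho\ge0$ the copula is TP$_2$ (see \cite{Joe}), and Remark \ref{rem:TP2} applies.

Let $\rho=-r$ with $0<r<1$, and suppose that $C^n$ has the form \eqref{eq:H}. We use the coordinates $u=\Phi(x)$ and $v=\Phi(y)$, where $\Phi$ is the standard normal distribution function. Formulas \eqref{eq:L} and \eqref{eq:dens} keep their form, with derivatives taken in $x$ and $y$. Put $K=1+3/r$ and consider, for large $S$, the square
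\[
 Q=[S,2S]\times[-KS,-(K-1)S].
\]

We first estimate the mixed derivative on $Q$. With $E(x,y)=(x^2+2rxy+y^2)/(2(1-r^2))$ we have
\[
 C=\mathrm{const}\cdot e^{-E(x,y)}\int_0^\infty\!\!\int_0^\infty e^{pE_x(x,y)+qE_y(x,y)-E(p,q)}\,dp\,dq .
\]
Consequently
\[
 \partial_x\partial_y\log C=-\frac r{1-r^2}+\frac{\mathrm{Cov}(p+rq,\,rp+q)}{(1-r^2)^2},
\]
where the covariance refers to the probability density proportional to the last integrand. On $Q$ both $E_x$ and $E_y$ are at most $-S$. Rescaling $p$ by $|E_x|$ and $q$ by $|E_y|$ shows that the covariance is $O(S^{-2})$, uniformly on $Q$. For large $S$, formula \eqref{eq:dens} thus gives
\begin{equation}\label{eq:lower}
 \sum_jL_{a_j,b_j}\ge nr\qquad\text{a.e. on }Q .
\end{equation}

Next we count the pairs that matter. By (A1), (A2) and the usual bounds for the normal tail, for large $S$ we have on $Q$
\[
 \sum_ja_j\le\Phi(S)^{-n}-1\le e^{-S^2/2},\qquad\sum_j\log(1+b_j)\le nK^2S^2 .
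\]
Call $j$ \emph{large} if $\log(1+b_j)>S^2/4$ at $y=-KS$. There are at most $4nK^2$ large indices. The remaining ones satisfy $\sum a_jb_j\le e^{-S^2/4}$ on $Q$. By \eqref{eq:L}, the sum of their kernels has integral at most $1$ over $Q$. By the Cauchy--Schwarz inequality, the square root of this sum has integral at most $S$.

Finally, consider a single pair $(a,b)$. We have $ab<1$ on $Q$. After multiplying $a$ and dividing $b$ by a constant, we may assume that $a<1$ and $b<1$ there. Then
\[
 \sqrt{L_{a,b}}\le\frac1{2(1-ab)}\left(|b'|\sqrt{\frac{1-a}{1-b}}+|a'|\sqrt{\frac{1-b}{1-a}}\right).
\]
Note that $1-ab\ge\max\{1-a,1-b\}$, and that for $0<\alpha\le1$
\[
 \int_0^1\frac{\sqrt\alpha\,dt}{\max\{\alpha,t\}\sqrt t}\le4 .
\]
Integrate the first term with respect to $y$ first, and the second with respect to $x$ first. This gives $\iint_Q\sqrt{L_{a,b}}\le4S$.

Taking square roots in \eqref{eq:lower} and integrating over $Q$, we obtain
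\[
 \sqrt{nr}\,S^2\le4nK^2\cdot4S+S ,
\]
which is false for large $S$.
\end{proof}

\end{document}
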